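# Optimal Voting for Classifiers That Share Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal weighting of independent voters is classical. Members of an ensemble, however, are dependent, because they share training examples or features. We prove a covering inequality that describes which groups of voters can err together, for any pattern of sharing and any error rates. Its constants do not depend on the number of voters or the amount of data, and its exponent becomes exact as the error rates decrease. It yields the worst-case error exponent of every weighted majority vote, and a vote whose exponent is optimal among all aggregation rules. This vote chooses its weights anew for each input. For bagging with $O(\log n)$ classifiers, each trained on a fraction $p$ of $n$ examples, it satisfies an oracle bound of every order between $1$ and $1/p$, whatever the base learner. No method attains a higher order. For $p\neq1/2$, input-independent weights fall strictly short, even when chosen with knowledge of the data distribution.

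## 1 Introduction

A vote helps when its members err on different occasions. For independent voters with known error rates the theory is complete: the best rule is the majority vote with log-odds weights (Nitzan and Paroush, 1982), and its error is exponentially small in a sum of individual contributions (Berend and Kontorovich, 2015). Ensembles in machine learning do not fit this model. In bagging the voters share training examples (Breiman, 1996), and in the random subspace method they share features (Ho, 1998).

One line of work measures the resulting dependence. The first order bound (Langford and Shawe-Taylor, 2002) was refined by the C-bound (Lacasse et al., 2007) and by the second order bound of Masegosa et al. (2020), who choose weights by minimizing a bound on the *tandem loss*, the rate at which two voters err together. Wu et al. (2021) and Biggs et al. (2022) give further refinements. These results certify a given weighting. They do not say how much cancellation of errors the construction of the ensemble guarantees, or whether a weighted majority is the right rule.

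A second line starts from the pattern of sharing. It includes the inequalities of Hoeffding (1963), Finner (1992), Janson (2004), Gavinsky et al. (2015), and Pelekis et al. (2017), the weighting scheme of Wang et al. (2017), and the analysis of subsampled votes by Qian et al. (2024). These tools control a sum with fixed weights, or a fixed group of voters. As we show in Section 2, they determine the best error exponent only within a factor of two, so they cannot tell a first order guarantee from a second order one. Sharper results are known for particular learners, such as sample means (Minsker, 2022) and consistent learners over VC classes (Larsen, 2023; Rawal and Zhivotovskiy, 2026).

We analyze the *random set of voters that err*. There is an obvious way to make a group err together: make some data misleading, and let a voter err when all of its data are misleading. Our main result, Theorem 2, says that no other mechanism is substantially more likely, apart from errors on a set of small prior mass. As in PAC-Bayesian analysis, the prior takes the place of a union bound.

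For every pattern of sharing, the theorem gives the error exponent of each weighted majority vote (Theorem 4) and identifies the optimal rule (Theorem 5). The rule tolerates estimated error rates (Theorem 7). For bagging it needs no error rates, and it turns pointwise error $\varepsilon$ into nearly $\varepsilon^{1/p}$ (Theorems 8 and 9). With the standard bootstrap this is about $\varepsilon^{1.58}$, whereas the best fixed weighting can be stuck at order $\varepsilon$ (Theorem 10).

## 2 General problem setup

**Voters and sources.** Let $Z_1,\dots,Z_n$ be independent random variables, called *sources*. They need not be identically distributed. Let $\mathcal H$ be a finite set of voters. Voter $h$ outputs a label in a finite set $\mathcal Y$, $|\mathcal Y|\ge2$, as a function of the sources indexed by a nonempty set $T_h\subseteq[n]$. A private random seed can be appended to any source that the voter reads.

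One label is correct, and $F\subseteq\mathcal H$ denotes the random set of voters that output another label. The voters have *error rates* $\varepsilon_h\in(0,1)$ if $\mathbb P(h\in F)\le\varepsilon_h$ for all $h$. We write
$$c_h=\ln(1/\varepsilon_h),\qquad c_{\min}=\min_h c_h .$$
The *worst-case error* of a rule is its largest error probability over all sources, voters, and correct labels compatible with the given $T_h$ and $\varepsilon_h$.

**Two interpretations.** With *shared examples*, we fix a test point $(x,y)$, the sources form the training sample $S\sim D^n$, and $T_h$ is the bag of $h$. With *shared features*, the classifiers are fixed, and the sources are groups of features of the test input, assumed independent given its label. In both cases $L(h)=\mathbb P_{(X,Y)\sim D}(h(X)\ne Y)$.

**Fixed weights.** The majority vote $\mathrm{MV}_\rho$ outputs a label of largest $\rho$-weight, so it can err only if $\rho(F)\ge1/2$. For $v\in\mathbb R^n$ let $v(T)=\sum_{i\in T}v_i$, and for $v\ge0$ let $|v|=v([n])$. A *packing* is a vector $a\in[0,\infty)^{\mathcal H}$ with $\sum_{h:\,i\in T_h}a_h\le1$ for every $i$. Finner's inequality states that
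$$\mathbb E\prod_h f_h^{a_h}\le\prod_h(\mathbb E f_h)^{a_h}$$
whenever $a$ is a packing and each $f_h\ge0$ depends only on the sources in $T_h$. The upper bound below is a standard consequence. We write $Q$ for the standard normal tail.

**Theorem 1 (Fixed Weights).** *Suppose all $\varepsilon_h<1/2$. Let $B_h=-\frac12\ln(4\varepsilon_h(1-\varepsilon_h))$, and let the packing $a$ attain $B=\max_a\sum_h a_hB_h$. The majority vote with weights proportional to $a_h\ln\frac{1-\varepsilon_h}{\varepsilon_h}$ errs with probability at most $e^{-B}$. Every rule has worst-case error at least $Q(2\sqrt B)$.*

*Proof.* For the upper bound, apply Markov's and Finner's inequalities with $f_h=\sqrt{(1-\varepsilon_h)/\varepsilon_h}$ if $h$ errs, and its reciprocal otherwise.

For the lower bound, linear programming duality gives $v\ge0$ with $|v|=B$ and $v(T_h)\ge B_h$. For a label $y=\pm1$ let $Z_i\sim N(2y\sqrt{v_i},1)$, and let $h$ output the sign of $\sum_{i\in T_h}\sqrt{v_i}Z_i$. Its error is at most $Q(2\sqrt{B_h})\le\varepsilon_h$. Here we used $4Q(z)(1-Q(z))\le e^{-z^2/2}$, which follows by comparing the Gaussian measures of a square and its inscribed disc. The Bayes error given all sources is $Q(2\sqrt B)$. ∎

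For large $B$ the best exponent thus lies between $B$ and about $2B$. The next section locates it for accurate voters.

## 3 New covering bounds for the vote

We say that $v\in[0,\infty)^n$ *covers* $h$ if $v(T_h)\ge c_h$. One can think of $v_i$ as the surprise contained in source $i$. A voter is covered when it has seen enough surprise to account for an error.

A *prior* $\pi$ assigns positive masses to the voters, with total mass at most one. For $G\subseteq\mathcal H$ and $\eta\ge0$ we define the *covering cost*
$$\tau_\eta(G)=\min\big\{|v|:\ v\ge0,\ \ \pi(h\in G: v(T_h)<c_h)\le\eta\big\}.$$
For a fixed group $G$, Finner's inequality and duality give $\mathbb P(G\subseteq F)\le e^{-\tau_0(G)}$. Our main theorem bounds the cost of $F$ itself, without paying for the $2^{|\mathcal H|}$ possible groups. Throughout, for $\eta\in(0,1/e]$,
$$\kappa_\eta=\left(1-\sqrt{\frac{\ln(1/\eta)}{c_{\min}}}\right)_+^2 .$$

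**Theorem 2 (Covering Bound).** *For any sets $T_h$, error rates $\varepsilon_h$, prior $\pi$, $\eta\in(0,1/e]$, and $t\ge0$,*
$$\mathbb P\big(\tau_\eta(F)\ge t\big)\le e^{-\kappa_\eta t}.$$
*Conversely, for every $G\subseteq\mathcal H$ there are sources and voters with the same $T_h$ and $\varepsilon_h$ for which $\mathbb P(G\subseteq F)\ge e^{-\tau_0(G)}$.*

For $c_{\min}\ge1$, the choice $\eta=e^{-\sqrt{c_{\min}}}$ gives $\kappa_\eta=(1-c_{\min}^{-1/4})^2$. Thus $\eta\to0$ and $\kappa_\eta\to1$ together, uniformly over all ensembles. Some exceptional mass is necessary: among $M$ independent voters with error $\varepsilon$, about $\varepsilon M$ err, so $\tau_0(F)$ is unbounded as $M$ grows.

The proof rests on the following lemma, which divides the surprise of any event among the sources in *nonnegative* shares.

**Lemma 3.** *Let $A$ be an event determined by the sources, with $\mathbb P(A)=e^{-K}>0$, and let $\mu=\mathbb P(\cdot\mid A)$. Let $\theta>0$ and $\beta=\theta/(1+\theta)$. There is a random vector $v\in[0,\infty)^n$ such that*
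$$\mathbb E_\mu|v|\le(1+\theta)K\qquad\text{and}\qquad \mathbb E_\mu\big[\mathbf 1_E\,e^{-\beta v(T)}\big]\le\mathbb P(E)^\beta$$
*for every $T\subseteq[n]$ and every event $E$ determined by the sources in $T$.*

The lemma is proved in Appendix A.

*Proof of Theorem 2.* Let $r=\ln(1/\eta)/c_{\min}$ and $A=\{\tau_\eta(F)\ge t\}$. We may assume $r<1$ and $\mathbb P(A)=e^{-K}>0$. Take $v$ from Lemma 3 and set
$$W=\sum_{h\in F}\pi(h)\,e^{\beta(c_h-v(T_h))},\qquad d=\frac1\beta\Big(\ln\frac W\eta\Big)_+ .$$
The lemma gives $\mathbb E_\mu W\le1$. Since $\eta\le1/e$, we have $(\ln(W/\eta))_+\le\ln(1/\eta)+W-1$, and therefore $\mathbb E_\mu d\le\ln(1/\eta)/\beta$.

The voters $h\in F$ with $c_h-v(T_h)>d$ have prior mass at most $We^{-\beta d}\le\eta$. All other voters in $F$ satisfy $v(T_h)\ge c_h(1-d/c_{\min})$. If $d<c_{\min}$, they are covered by $v/(1-d/c_{\min})$. On $A$ this implies
$$|v|\ge t\,(1-d/c_{\min}),$$
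which also holds trivially if $d\ge c_{\min}$. Taking expectations under $\mu$ gives $(1+\theta)K\ge t(1-r/\beta)$, that is,
$$K\ge t\Big(\frac1{1+\theta}-\frac r\theta\Big).$$
The choice $\theta=\sqrt r/(1-\sqrt r)$ yields $K\ge t(1-\sqrt r)^2$.

For the converse, let $v$ attain $\tau_0(G)$ and let $Z_i$ be Bernoulli with mean $e^{-v_i}$. Let $h\in G$ err exactly when all its sources equal $1$, and let the other voters be correct. The error rates are respected, and all sources equal $1$ with probability $e^{-|v|}$. ∎

### 3.1 A bound for the weighted majority vote

The worst-case exponent of a weighted majority vote is the cost of covering half of its weight.

**Theorem 4.** *Let $\rho$ be a probability distribution with full support, compute covering costs with $\pi=\rho$, and let $\eta\in(0,1/e]$. The worst-case error of $\mathrm{MV}_\rho$ lies between*
$$\exp\big(-\tau_{1/2-\eta}(\mathcal H)\big)\qquad\text{and}\qquad\exp\big(-\kappa_\eta\,\tau_{1/2+\eta}(\mathcal H)\big).$$

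*Proof.* If $\rho(F)\ge1/2$, then $\tau_\eta(F)\ge\tau_{1/2+\eta}(\mathcal H)$, so Theorem 2 gives the upper bound. A vector attaining $\tau_{1/2-\eta}(\mathcal H)$ covers a set $G$ with $\rho(G)>1/2$. The converse part of Theorem 2, with all erring voters choosing the same label, gives the lower bound. ∎

### 3.2 The optimal vote

For each label $y$, let $F_y$ be the set of voters that output a different label. If $y$ is correct, these are the errors that have to be explained. The *covering vote* selects the label with the cheapest explanation, breaking ties arbitrarily:
$$\mathrm V_\gamma=\arg\min_{y\in\mathcal Y}\ \tau_\gamma(F_y).$$
We define the *potential* of the ensemble by
$$\Phi_\gamma=\min_{G\subseteq\mathcal H}\ \max\{\tau_\gamma(G),\ \tau_\gamma(\mathcal H\setminus G)\}.$$
We also allow some of the stated error rates to be wrong. An ensemble is *$\gamma$-reliable* if $\mathbb P(h\in F)\le\varepsilon_h$ for all $h$ outside an unknown set $U$ with $\pi(U)\le\gamma$.

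**Theorem 5 (Optimal Vote).** *Fix any sets $T_h$, error rates $\varepsilon_h$, prior $\pi$, $\gamma\ge0$, and $\eta\in(0,1/e]$.*

1. *On every $\gamma$-reliable ensemble, $\mathrm V_{\gamma+\eta}$ errs with probability at most $\exp(-\kappa_\eta\Phi_{\gamma+\eta})$.*
2. *Every rule errs with probability at least $\frac12\exp(-\Phi_\gamma)$ on some $\gamma$-reliable ensemble. This holds even if the rule is randomized, knows the voters' functions, and sees all the sources.*

*Proof.* Suppose that $y$ is correct and $y'\ne y$ is selected. Then $F=F_y$ and $F_{y'}\supseteq\mathcal H\setminus F$, so
$$\tau_{\gamma+\eta}(F)\ge\tau_{\gamma+\eta}(F_{y'})\ge\tau_{\gamma+\eta}(\mathcal H\setminus F).$$
Hence $\tau_\eta(F\setminus U)\ge\tau_{\gamma+\eta}(F)\ge\Phi_{\gamma+\eta}$. Part 1 follows from Theorem 2 applied to $\mathcal H\setminus U$.

For part 2, let $G$ attain $\Phi_\gamma$, and let $v^0$ and $v^1$ attain $\tau_\gamma(G)$ and $\tau_\gamma(\mathcal H\setminus G)$. When the correct label is $y\in\{0,1\}$, let $Z_i$ be blank with probability $e^{-v_i^y}$ and equal to $y$ otherwise. A voter that sees a non-blank source outputs it. Otherwise it outputs $\mathbf 1(h\in G)$. The ensemble is $\gamma$-reliable under both labels. Under both, all sources are blank with probability at least $e^{-\Phi_\gamma}$. On that outcome, any rule errs with probability at least $1/2$ under one of the two labels. ∎

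In particular, fix the sets $T_h$ and take $\gamma=0$ and $\eta<\min_h\pi(h)$, so that $\Phi_\eta=\Phi_0$. The best achievable worst-case error is then $\exp(-(1+o(1))\Phi_0)$ as $c_{\min}\to\infty$.

### 3.3 Comparison with fixed weights

**The independent case.** If the sets $T_h$ are disjoint, then $\tau_0(G)=\sum_{h\in G}c_h$. The covering vote is the majority vote with weights $\ln(1/\varepsilon_h)$, which agree with the log-odds weights to first order.

**The worst case.** If one source is read by everyone, then $\tau_0(G)=\max_{h\in G}c_h$, and the covering vote may simply follow the best voter.

**An intermediate case.** Train six equally accurate voters on the six pairs of four folds, and view them as the edges of a complete graph. A split of the voters either puts two disjoint edges on one side, at cost at least $2\ln(1/\varepsilon)$, or separates a star from a triangle. The star costs $\ln(1/\varepsilon)$, because one bad fold explains it, and the triangle costs $\frac32\ln(1/\varepsilon)$. The covering vote sides with the triangle and has error $\varepsilon^{3/2-o(1)}$. Every fixed weighting gives some star at least half of the weight, so one bad fold can force a tie or an error.

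## 4 Bounds for ensembles of classifiers

### 4.1 Computing the weights

Selecting the exceptional voters in $\tau_\gamma$ is a combinatorial problem. We relax it to the linear program
$$\bar\tau_\gamma(G)=\min\Big\{|v|:\ v\ge0,\ \sum_{h\in G}\pi(h)\big(1-v(T_h)/c_h\big)_+\le\gamma\Big\},$$
and let $\bar{\mathrm V}_\gamma=\arg\min_y\bar\tau_\gamma(F_y)$. By duality, for nonempty $G$,
$$\bar\tau_\gamma(G)=\max_{\text{packings }a}\Big\{\sum_{h\in G}a_hc_h-\gamma\max_{h\in G}\frac{a_hc_h}{\pi(h)}\Big\}.$$
In binary classification, $\bar{\mathrm V}_\gamma$ is therefore a weighted vote in which each side chooses its own weights after the votes are cast. A side may count each source at most once, and it is penalized for departing from the prior.

**Lemma 6.** *For every $\zeta\in(0,1)$, on a $\gamma$-reliable ensemble $\bar{\mathrm V}_{\gamma+\eta}$ errs with probability at most $\exp\big(-\kappa_\eta(1-\zeta)\Phi_{(\gamma+\eta)/\zeta}\big)$.*

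*Proof.* If $v$ is feasible for $\bar\tau_u(G)$, then by Markov's inequality $v/(1-\zeta)$ covers all of $G$ except for mass $u/\zeta$. Hence $(1-\zeta)\tau_{u/\zeta}\le\bar\tau_u\le\tau_u$. As in the proof of Theorem 5, an error implies
$$\tau_\eta(F\setminus U)\ge\bar\tau_{\gamma+\eta}(F)\ge(1-\zeta)\Phi_{(\gamma+\eta)/\zeta},$$
and Theorem 2 applies. ∎

### 4.2 An empirical bound for shared features

Suppose the feature groups are independent given the label, and the classifiers and $\pi$ are fixed before an i.i.d. validation sample is drawn. Let $\hat L_y(h)$ be the empirical loss of $h$ on the $N_y$ validation examples of class $y$. With $\mathrm{kl}$ denoting the binary Kullback–Leibler divergence, set
$$\varepsilon_h=\max_{y}\ \max\Big\{q\in[0,1]:\ N_y\,\mathrm{kl}(\hat L_y(h)\,\|\,q)\le\ln\frac{|\mathcal Y|}{\gamma\delta}\Big\}.$$

**Theorem 7.** *Fix $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, for all $\eta\in(0,1/e]$ and all subensembles whose members have $\varepsilon_h<1$, simultaneously,*
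$$L(\mathrm V_{\gamma+\eta})\le\exp(-\kappa_\eta\Phi_{\gamma+\eta}),$$
*where the vote, $\kappa_\eta$, and $\Phi$ are computed on the subensemble with the restriction of $\pi$.*

*Proof.* By the Chernoff bound, each classifier has some class-conditional error above $\varepsilon_h$ with probability at most $\gamma\delta$. By Markov's inequality, such classifiers have prior mass at most $\gamma$ with probability at least $1-\delta$. On that event, apply Theorem 5 conditionally on each test label. ∎

Only individual error rates are estimated, and there is no union bound over classifiers.

### 4.3 Higher order oracle bounds for bagging

We turn to shared examples, where no assumption on $D$ is needed. Let $\pi$ be uniform. For fixed bags, define the *pointwise error*
$$\varepsilon(x,y)=\mathbb E_{h\sim\pi}\,\mathbb P_S(h(x)\ne y).$$
For an integer $s$, the moment $\mathbb E_D[\varepsilon(X,Y)^s]$ is the probability that $s$ random members, trained on $s$ *independent* samples, all err on the same test point. For $s=2$ it is the tandem loss with the effect of overlap removed. By Jensen's inequality it is at most the expected tandem loss of the actual ensemble.

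A *bagging scheme with fraction $p$* draws nonempty bags independently from a permutation-invariant distribution with $\mathbb P(i\in T)\le p$ and $\operatorname{Var}|T|\le n/4$. This includes subsampling without replacement. It also includes the bootstrap, whose inclusion indicators are negatively correlated.

**Theorem 8 (Oracle Bound of Order $s$).** *Let $1<s<1/p$. There are $C,\gamma>0$, depending only on $s$ and $p$, with the following property. Let $n\ge C$ and draw $M\ge C\ln(n/\delta)$ bags. With probability at least $1-\delta$ over the bags, for all base learners and all distributions $D$ simultaneously, the vote $\bar{\mathrm V}_{2\gamma}$ computed with $c_h\equiv1$ satisfies*
$$\mathbb E_S\big[L(\bar{\mathrm V}_{2\gamma})\big]\le C\,\mathbb E_D\big[\varepsilon(X,Y)^s\big].$$

The proof, in Appendix B, shows that however the bags are split into two groups, one group is almost as costly to cover as the whole ensemble. This is a robust, fractional counterpart of the theorem of Alon et al. (1986) on monochromatic matchings.

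No algorithm attains an order above $1/p$. To see this, take two equally likely inputs with unknown binary labels, and a learner that memorizes its $pn$ examples. Its pointwise error is at most $\varepsilon=2^{-pn}$. For some labeling, any algorithm using all $n$ examples has expected loss at least $2^{-n-1}=\varepsilon^{1/p}/2$, and $\varepsilon\to0$ as $n$ grows.

### 4.4 A specialized bound for complete ensembles

If there is one voter $h_T$ for every $m$-subset $T\subseteq[n]$, a variant of the argument gives small explicit constants. Fix an integer $b$ with $m<b\le n$, and let $J$ be a uniform $b$-subset of $[n]$. For a function $f$ on $m$-subsets, let $\bar f(J)$ be its average over the $m$-subsets of $J$. Borrowing the notion of capacity from Gurvits (2008), define
$$\operatorname{Cap}(f)=\inf_{w\in\mathbb R^n:\ w([n])=0}\ \mathbb E_J\big[\bar f(J)\,e^{w(J)}\big].$$
Let $\mathrm V^{\mathrm{cap}}(x)$ be a label $y$ that minimizes the capacity of $T\mapsto\mathbf 1(h_T(x)\ne y)$.

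**Theorem 9.** *Let $p=m/n$ and $s=n/b$. For all base learners and all $D$,*
$$\mathbb E_S\big[L(\mathrm V^{\mathrm{cap}})\big]\le\Big(2\,\frac{1+sp}{1-sp}\Big)^{s}\ \mathbb E_D\big[\varepsilon(X,Y)^s\big].$$

The proof is in Appendix C. As $p\to0$ the constant tends to $2^s$, which extends the constants $2$ and $4$ of the first and second order oracle bounds. For the same ensemble, Theorem 1 gives only order $1/(2p)$.

### 4.5 Comparison with optimized fixed weights

The gain cannot be reproduced by a better choice of $\rho$.

**Theorem 10.** *Let $p\in(0,1)$, and let $k$ be the least integer with $(1-p)^k<1/2$. For $n\ge k$, any bags of size at least $pn$, and any $\varepsilon\in(0,1/2]$, there are a base learner and a binary classification problem with pointwise error at most $\varepsilon$ such that*
$$\mathbb E_S\Big[\inf_\rho L(\mathrm{MV}_\rho)\Big]\ge\frac{1-2(1-p)^k}{4k^k}\ \varepsilon^k .$$
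*Moreover, $k\le1+(\ln2)/p$, and $k<1/p$ unless $p=1/2$.*

The proof is in Appendix D. The table compares the orders. Its first two rows are the schemes studied by Masegosa et al. (2020).

| Scheme | $p$ | Any fixed weights, at most | Covering vote, anything below |
|---|---|---|---|
| Bootstrap with $n$ draws | $\approx0.632$ | $1$ | $\approx1.58$ |
| Bootstrap with $n/2$ draws | $\approx0.393$ | $2$ | $\approx2.54$ |
| Small bags | $\to0$ | $\approx0.693/p$ | $1/p$ |

## 5 Discussion

The covering cost plays the role for dependent voters that the sum of log-odds plays for independent ones. It determines which groups can err together, how reliable a weighted majority is, and which rule is best. For bagging, it shows that the votes and the bag memberships together contain information that no fixed weighting can use.

The results have limits. The exponents are sharp for accurate voters, while for voters close to random guessing we have only the factor-two characterization of Theorem 1. Theorem 7 requires conditionally independent feature groups. Theorems 8 and 9 are oracle bounds in expectation, and their gain comes from inputs on which the base learner is usually right. The constants in Theorem 8 are large, and we have not evaluated the new votes experimentally.

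## A Proof of Lemma 3

Conditioning on the event is the device of Marton (1986). Splitting its density coordinate by coordinate underlies Shearer's lemma (Chung et al., 1986) and the proof of Gavinsky et al. (2015). The resulting shares can be negative, and the additional step here is to make them nonnegative at a relative cost of $\theta$.

**Signed shares.** Let $M_i=\mathbb P(A\mid Z_1,\dots,Z_i)$ and $R_i=M_i/M_{i-1}$, with $R_i=1$ if $M_{i-1}=0$. Then $d\mu/d\mathbb P=\prod_iR_i$, and $R_i$ integrates to one over $Z_i$. Under $\mu$, the variables $\lambda_i=\ln R_i$ are finite and sum to $K$.

Write $\mathbb E_i$ for expectation under $\mu$ given $Z_1,\dots,Z_{i-1}$. This conditional law of $Z_i$ has density $R_i$ with respect to its original law, so
$$\mathbb E_i\,e^{-\lambda_i}\le1. \tag{1}$$
By (1) the negative parts of the $\lambda_i$ are integrable. Since their sum is constant, so are the positive parts.

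If $E$ is determined by the sources in $T$, then
$$\mathbb E_\mu\big[\mathbf 1_Ee^{-\lambda(T)}\big]\le\mathbb E\Big[\mathbf 1_E\prod_{i\notin T}R_i\Big]=\mathbb P(E). \tag{2}$$
For the equality, integrate out the $Z_i$ with $i\notin T$ in decreasing order of $i$. At each step, $R_i$ is the only remaining factor that depends on $Z_i$.

**A scalar inequality.** Define
$$g(x)=\begin{cases}x,&x\le0,\\[2pt] \theta^{-1}\ln\big(1+\theta(1-e^{-x})\big),&x>0.\end{cases}$$
For all real $x$,
$$g(x)\le x,\qquad e^{\theta g(x)}-1\ge\theta(1-e^{-x}),\qquad e^{\theta g(x)}-1-\theta g(x)\le\theta^2(x-1+e^{-x}). \tag{3}$$
For $x\le0$, the second inequality follows from $e^{\theta x}-1\ge\theta x\ge\theta(1-e^{-x})$. The third follows from
$$e^{\theta x}-1-\theta x\le\theta^2x^2/2\le\theta^2(x-1+e^{-x}).$$
For $x>0$, put $u=1-e^{-x}$. Then $g(x)\le u\le x$, the second inequality is an equality, and the third follows from
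$$\theta u-\ln(1+\theta u)\le\theta^2u^2/2\le\theta^2(-\ln(1-u)-u).$$

**Nonnegative shares.** Set
$$\Lambda_i=\theta^{-1}\ln\mathbb E_i\,e^{\theta g(\lambda_i)},\qquad v_i=\lambda_i-g(\lambda_i)+\Lambda_i .$$
By (1) and the second inequality in (3), $\Lambda_i\ge0$. Together with $g(x)\le x$, this gives $v_i\ge0$. By $\ln z\le z-1$, the third inequality in (3), and (1),
$$\Lambda_i\le\mathbb E_i\,g(\lambda_i)+\theta\,\mathbb E_i\lambda_i .$$
Thus $\mathbb E_iv_i\le(1+\theta)\mathbb E_i\lambda_i$. Taking expectations and summing gives $\mathbb E_\mu|v|\le(1+\theta)K$.

By construction $\mathbb E_ie^{\theta(\lambda_i-v_i)}=1$, so $\mathbb E_\mu e^{\theta(\lambda(T)-v(T))}=1$ for every $T$. Since $\theta(1-\beta)=\beta$, Hölder's inequality and (2) give
$$\mathbb E_\mu\big[\mathbf 1_Ee^{-\beta v(T)}\big]\le\Big(\mathbb E_\mu\big[\mathbf 1_Ee^{-\lambda(T)}\big]\Big)^{\beta}\Big(\mathbb E_\mu e^{\theta(\lambda(T)-v(T))}\Big)^{1-\beta}\le\mathbb P(E)^\beta .\qquad∎$$

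## B Proof of Theorem 8

Let $s'=(s+1/p)/2$ and $\Delta=1/s'-p>0$.

**One random bag.** Fix probability vectors $v,v'$ on $[n]$. Let $T'$ contain each index independently with probability $p+\Delta/4$. By Markov's inequality, each of the events $v(T')\le p+\Delta/2$ and $v'(T')\le p+\Delta/2$ has probability at least $\Delta/4$. Decreasing events are positively correlated under a product measure (Harris, 1960), so both hold with probability at least $\Delta^2/16$.

Couple a bag $T$ with $T'$ by drawing their sizes independently and taking initial segments of one uniform ordering of $[n]$. Chebyshev's inequality gives $\mathbb P(T\not\subseteq T')\le8/(n\Delta^2)$. For $n\ge256/\Delta^4$ we obtain
$$\mathbb P\big(\max\{v(T),v'(T)\}\le p+\Delta/2\big)\ge\Delta^2/32 .$$

**All pairs of vectors.** Let $\varphi$ equal $1$ up to $p+\Delta/2$, equal $0$ from $p+\Delta$ on, and be linear in between. We use Massart's lemma, the contraction lemma, and the Rademacher deviation bound (Mohri et al., 2018).

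The functions $T\mapsto v(T)$ form the convex hull of $n$ indicators, so their Rademacher complexity is at most $\sqrt{2\ln n/M}$. Taking the maximum of two such functions at most doubles the complexity, since $\max\{a,b\}=(a+b+|a-b|)/2$. Composing with $\varphi$ multiplies it by at most $2/\Delta$. Hence, with probability at least $1-\delta$, for all $v,v'$,
$$\frac1M\sum_h\varphi\big(\max\{v(T_h),v'(T_h)\}\big)\ge\frac{\Delta^2}{32}-\frac8\Delta\sqrt{\frac{2\ln n}M}-\sqrt{\frac{\ln(1/\delta)}{2M}} .$$
If $M$ is at least a sufficiently large absolute constant times $\Delta^{-6}\ln(n/\delta)$, this implies
$$\pi\big(h:\ \max\{v(T_h),v'(T_h)\}<1/s'\big)\ge\Delta^2/64\quad\text{for all }v,v'. \tag{4}$$

**The potential.** Assume (4), let $\gamma_0=\Delta^2/256$, and let $c_h\equiv c$. We claim that $\Phi_{\gamma_0}\ge s'c$. Otherwise two vectors of total mass at most $s'c$ each would together cover all voters except for mass $2\gamma_0$. Increasing their masses to exactly $s'c$ and normalizing would contradict (4).

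**The loss.** Choose $\zeta\in(0,1)$ with $(1-\zeta)^3s'=s$. Set $\gamma=\zeta\gamma_0/2$ and $\varepsilon_0=\gamma^{1+1/\zeta^2}$. Fix a test point, and let $\varepsilon>0$ be any upper bound on its pointwise error. By Markov's inequality, the ensemble is $\gamma$-reliable for the common error rate $\varepsilon/\gamma$.

If $\varepsilon\le\varepsilon_0$, then $c=\ln(\gamma/\varepsilon)\ge\zeta^{-2}\ln(1/\gamma)$, so $\kappa_\gamma\ge(1-\zeta)^2$. Rescaling all $c_h$ by a common factor does not change the vote. Lemma 6 with $\eta=\gamma$ therefore bounds its error probability by
$$\exp\big(-(1-\zeta)^3s'c\big)=(\varepsilon/\gamma)^s\le(\varepsilon/\varepsilon_0)^s .$$
If $\varepsilon>\varepsilon_0$, the last bound is trivial. Let $\varepsilon$ decrease to $\varepsilon(x,y)$ and integrate over $(x,y)\sim D$. ∎

## C Proof of Theorem 9

Fix a test point $(x,y)$, and let $f(T)=\mathbf 1(h_T(x)\ne y)$ and $\varepsilon=\varepsilon(x,y)$. We prove that
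$$\mathbb E_S\big[\operatorname{Cap}(f)^s\big]\le\varepsilon^s \tag{5}$$
and that, for every sample,
$$\max\{\operatorname{Cap}(f),\operatorname{Cap}(1-f)\}\ge\chi:=\frac{b-m}{2(b+m)} . \tag{6}$$
Capacity is monotone, and the voters that disagree with a wrong label include all correct voters. An error thus implies $\operatorname{Cap}(f)\ge\operatorname{Cap}(1-f)$, and so $\operatorname{Cap}(f)\ge\chi$. By (5) this has probability at most $(\varepsilon/\chi)^s$. Since $m/b=sp$, integrating over $(x,y)$ proves the theorem.

**Proof of (5).** We use a telescoping factorization of the kind used for Loomis–Whitney inequalities (see Carbery et al., 2023). For $\xi>0$ let $\Gamma=\operatorname{Cap}(f)^s+\xi$, $M_i=\mathbb E[\Gamma\mid Z_1,\dots,Z_i]$, and $R_i=M_i/M_{i-1}$. The numbers
$$w_i=\tfrac1n\ln(\Gamma/M_0)-\ln R_i$$
sum to zero, and $e^{w(J)}=(\Gamma/M_0)^{1/s-1}\prod_{i\notin J}R_i$. Therefore
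$$\operatorname{Cap}(f)\,(\Gamma/M_0)^{1-1/s}\le\mathbb E_J\Big[\bar f(J)\prod_{i\notin J}R_i\Big].$$
Since $\bar f(J)$ depends only on the sources in $J$, the right side has expectation $\varepsilon$, as in (2). Letting $\xi\to0$ gives
$$\mathbb E[\operatorname{Cap}(f)^s]\le\varepsilon\,\big(\mathbb E[\operatorname{Cap}(f)^s]\big)^{1-1/s},$$
which is (5).

**A variance bound.** Let $J$ be a $b$-subset drawn with probability proportional to $e^{w(J)}$, and list it in uniformly random order as $I_1,\dots,I_b$. For a function $g$ of $J$, let $V_j=\operatorname{Var}\mathbb E[g\mid I_1,\dots,I_j]$. Then
$$V_m\le(m/b)\,V_b . \tag{7}$$
This follows from results of Kaufman and Oppenheim (2020) and Anari et al. (2019). We include a direct proof.

Fix $1\le j<b$ and condition on $I_1,\dots,I_{j-1}$. Let $u(I_j)$ and $u_2(I_j,I_{j+1})$ be the changes in the conditional mean of $g$ after revealing one and two further indices. The function
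$$t\mapsto\mathbb E\prod_{l=j}^b\big(1+t\,u(I_l)\big)$$
is proportional to an elementary symmetric polynomial in the variables $e^{w_i}(1+tu(i))$. It is therefore log-concave near zero (Marcus and Lopes, 1957). Its linear coefficient vanishes, so its quadratic coefficient is nonpositive, which means $\mathbb E[u(I_j)u(I_{j+1})]\le0$. By symmetry, $\mathbb E[u_2\,u(I_j)]=\mathbb E[u_2\,u(I_{j+1})]=\mathbb E[u(I_j)^2]$. Hence
$$0\le\mathbb E\big[(u_2-u(I_j)-u(I_{j+1}))^2\big]\le\mathbb E[u_2^2]-2\,\mathbb E[u(I_j)^2].$$
Averaging over the conditioning gives $V_{j+1}-V_{j-1}\ge2(V_j-V_{j-1})$. Thus $V_j$ is convex in $j$, and $V_0=0$ yields (7).

**Proof of (6).** Suppose that zero-sum vectors $w^0,w^1$ satisfy
$$\mathbb E_J\big[\bar f\,e^{w^0(J)}\big]<\chi\qquad\text{and}\qquad\mathbb E_J\big[(1-\bar f)\,e^{w^1(J)}\big]<\chi .$$
Let $\nu_\alpha$ be the uniform distribution tilted by $\exp((1-\alpha)w^0(J)+\alpha w^1(J))$. Its normalizing constant is at least one by Jensen's inequality. Since $\chi\le1/2$, the mean of $\bar f$ is below $1/2$ under $\nu_0$ and above $1/2$ under $\nu_1$. Choose $\alpha\in(0,1)$ for which it equals $1/2$.

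From now on take expectations under $\nu_\alpha$. Let $g=2\bar f-1$ and $\sigma^2=\mathbb Eg^2$, so that $\mathbb Eg=0$ and $|g|\le1$. With $T=\{I_1,\dots,I_m\}$, (7) gives
$$\sigma^2=\mathbb E\big[g\,(2f(T)-1)\big]\le\sqrt{V_m}\le\sigma\sqrt{m/b},$$
so $\sigma^2\le m/b$.

Put $\omega=1-2\alpha$. We apply, in order, Hölder's inequality, the inequality between weighted geometric and harmonic means, and the Cauchy–Schwarz inequality:
$$2\chi>\mathbb E\big[(1+g)^{1-\alpha}(1-g)^\alpha\big]\ge\mathbb E\,\frac{1-g^2}{1-\omega g}\ge\frac{(1-\sigma^2)^2}{1-\sigma^2+\omega\,\mathbb Eg^3}.$$
Expanding $\mathbb E[(1\mp g)(g\pm\sigma^2)^2]\ge0$ shows that $|\mathbb Eg^3|\le\sigma^2(1-\sigma^2)$. The right side is therefore at least
$$\frac{1-\sigma^2}{1+\sigma^2}\ge\frac{b-m}{b+m}=2\chi,$$
a contradiction. ∎

## D Proof of Theorem 10

Let the label always be $1$, and let the input $(u_1,\dots,u_N,j)$ be uniform on $[0,1]^N\times[N]$. Let $A_j\subseteq[n]$ be the set of training examples whose coordinate $u_j$ is below $\varepsilon/n$. On a test input with last coordinate $j$, the learner outputs $0$ exactly when its bag meets $A_j$. Its pointwise error is at most $\varepsilon$.

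A uniform $k$-subset $A$ meets any given bag with probability at least $1-(1-p)^k$. For every $\rho$, the variable $\rho(h:T_h\cap A\ne\varnothing)$ therefore lies in $[0,1]$ and has at least this mean. It exceeds $1/2$ for at least a fraction $1-2(1-p)^k$ of the $k$-subsets. Writing $\hat P(A)$ for the fraction of indices $j$ with $A_j=A$, we obtain
$$\inf_\rho L(\mathrm{MV}_\rho)\ge\big(1-2(1-p)^k\big)\binom nk\min_{|A|=k}\hat P(A).$$
The sets $A_j$ are i.i.d., so as $N\to\infty$ the minimum converges in mean to $(\varepsilon/n)^k(1-\varepsilon/n)^{n-k}\ge\frac12(\varepsilon/n)^k$. Taking $N$ large and using $\binom nk\ge(n/k)^k$ proves the bound.

Finally, $(1-p)^{k-1}\ge1/2$ gives $k\le1+(\ln2)/p$. If $k=1$, then $k<1/p$. If $k\ge2$ and $p\ge1/k$, then
$$\tfrac12\le(1-p)^{k-1}\le(1-1/k)^{k-1}\le\tfrac12,$$
which forces $k=2$ and $p=1/2$. ∎
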